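# On decision tree induction criteria: nearly tight worst-case bounds from the quasi-polynomial hardness of NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision tree induction adds tests to a tree in order to drive an index criterion down to zero. Let $c^*$ be the size of the smallest tree consistent with the learning sample. Nock and Nielsen showed that, unless $NP\subseteq DTIME[N^{\log\log N}]$, no polynomial-time algorithm can guarantee a relative decrease of the index better than $O(1/c^*)$ per test.

We lower this bound to $s^{-(\log s)^{1-\varepsilon}}$ for every $\varepsilon>0$, where $s$ is the larger of $c^*$ and the number of variables, unless $NP$ has quasi-polynomial-time algorithms. The bound holds for every index criterion, for the average decrease as well as the smallest one, and against all algorithms running in quasi-polynomial time. It is optimal up to $\varepsilon$, since an average decrease of $s^{-O(\log s)}$ is attainable in polynomial time. In terms of size, it is hard to find a consistent tree with $s^{(\log s)^{1-\varepsilon}}$ nodes when one with $s$ nodes exists. The reduction is deterministic and does not use the PCP theorem.

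*Keywords:* Decision trees; Index criteria; Hardness of approximation; Lossless expanders

## 1. Introduction

The standard programs for inducing a decision tree (DT) start from a single leaf and split one leaf at a time [3,16]. They measure their progress with an *index criterion*, such as the Gini index or the entropy, which vanishes exactly when all leaves are pure. Kearns and Mansour [8] analyzed this process through the fraction of the index that each split removes. This paper asks how large a fraction an efficient algorithm can guarantee, whether or not it works top-down.

Nock and Nielsen [14] studied the question on samples derived from "Set Cover". There the optimal cover size $c^*$ is also the number of tests in the smallest consistent DT. Their main theorem [14, Theorem 3] bounds the guarantee of every polynomial-time algorithm by $O(1/c^*)$, for every index, unless $NP\subseteq DTIME[N^{\log\log N}]$. They also proved that greedy induction with Matsushita's index meets this bound on those samples. A stronger bound therefore needs other samples.

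Related work is phrased in terms of tree size or learning time. For $n$ variables, Ehrenfeucht and Haussler [4] find a consistent DT of size $n^{O(\log c^*)}$ in quasi-polynomial time, and they ask whether comparable time suffices to obtain polynomial size. Hancock et al. [6] rule out size $c^*2^{(\log c^*)^{\delta}}$, for any $\delta<1$, unless $NP$ has quasi-polynomial-time algorithms. Koch, Strassle and Tan [10] obtain this factor for learners with queries. Both bounds have the form $(c^*)^{1+o(1)}$.

Superpolynomial bounds have rested on other hypotheses. Alekhnovich et al. [1] exclude polynomial-time proper learning when satisfiability has no randomized subexponential algorithm, and Koch et al. [11] do so under the randomized form of $W[1]\neq FPT$. For targets of size $s=n$, Koch et al. [9] prove a time bound $n^{\tilde\Omega(\log\log s)}$ under the randomized Exponential Time Hypothesis, which has since been refuted (see [13]). They reach $n^{\Omega(\log s)}$ under a conjecture on parameterized "Set Cover". The targets in [9,11] depend on $O(\log s)$ variables, so exhaustive search finds a small tree for them in time $n^{O(\log s)}$. Such instances cannot be hard for algorithms that are given the running time of [4].

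We show, under the hypothesis of Hancock et al., that no quasi-polynomial-time algorithm achieves size $s^{(\log s)^{1-\varepsilon}}$, where $s=\max\{n,c^*\}$. The bound $O(1/c^*)$ of [14] thereby becomes $s^{-(\log s)^{1-\varepsilon}}$. Our hypothesis is somewhat stronger than that of [14], but it is of the same kind, and it suffices to determine the best guarantee up to $\varepsilon$.

The proof has two parts. The first turns a Boolean formula into a layered system of implications. This system has a small self-supporting subset if the formula is satisfiable, and lets very little be derived otherwise. The second turns the system into a sample on which a DT must either follow such a subset or branch on many misleading variables. Several ingredients come from earlier work: the expanders of Kalev and Ta-Shma [7], the coordinate-by-coordinate treatment of multilinear polynomials of Lund et al. [12], an adversary argument in the style of Pudlák and Impagliazzo [15], and amplification by parity [1,6].

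Section 2 defines the rates of decrease. Section 3 constructs and analyzes the samples. Section 4 proves the upper bound on the rates and the nearly matching lower bound. Section 5 treats decision lists and a stronger hypothesis, and Section 6 concludes.

## 2. Index criteria and the speed of their minimization

Logarithms written $\log$ are in base 2. A *sample* $S$ is a nonempty set of observations in $\{0,1\}^n$, each carrying one class in $\{0,1\}$. Each internal node of a DT tests one of the $n$ description variables. A DT is *consistent* if it classifies all of $S$ correctly. We write $\ell(S)$ for the least number of leaves of a consistent DT, and put
$$c^*=\ell(S)-1,\qquad s=\max\{n,c^*\}.$$
Whenever rates are discussed, both classes are assumed to occur in $S$.

As in [8,14], a function $I$ on $[0,1]$ is *permissible* if it is continuous, concave and symmetric about $1/2$, with $I(0)=I(1)=0$ and $I(1/2)=1$. The index of a DT $f$ is
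$$\boldsymbol I(f)=\sum_{u\text{ leaf of }f}\hat p_u\,I(\hat q_u),$$
where $\hat p_u$ is the fraction of $S$ that reaches $u$, and $\hat q_u$ is the proportion of class 1 among those examples. Empty leaves contribute nothing. Since $2\min\{z,1-z\}\le I(z)\le 1$, a nonzero index lies in $[2/|S|,1]$.

Let a consistent DT $f$ with $K$ internal nodes be grown as $f_0,f_1,\dots,f_K=f$, where $f_0$ is a leaf and each step splits one leaf. The rate bounded in [14] is
$$\rho^*_f(I)=\min_{1\le k\le K}\frac{\boldsymbol I(f_{k-1})-\boldsymbol I(f_k)}{\boldsymbol I(f_{k-1})},$$
where we read $0/0$ as $0$. On unrestricted samples this minimum can vanish for a trivial reason: the first split gains nothing on the parity of two variables. We therefore also bound the *average* rate
$$\bar\rho_f(I)=\frac1K\sum_{k=1}^K\frac{\boldsymbol I(f_{k-1})-\boldsymbol I(f_k)}{\boldsymbol I(f_0)},$$
which allows an algorithm to make up for unproductive splits later on.

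**Lemma 1.** *For every permissible $I$ and every consistent $f$ with $K$ internal nodes, $\bar\rho_f(I)=1/K$ and $\rho_f^*(I)\le \ln(2|S|)/K$.*

**Proof.** The sum defining $\bar\rho_f(I)$ telescopes, and $\boldsymbol I(f)=0$. For the second claim, suppose that $\rho=\rho^*_f(I)>0$. Then $\boldsymbol I(f_{K-1})\neq0$, so
$$2/|S|\le \boldsymbol I(f_{K-1})\le e^{-\rho(K-1)}.$$
As $\rho\le1$, we get $\rho K\le 1+\ln(|S|/2)\le\ln(2|S|)$. □

An optimal tree thus has average rate $1/c^*$. On the samples of [14], the greedy algorithm comes within a factor $O(\log|S|)$ of this value.

Let $\mathcal Q$ be the set of deterministic algorithms that return a consistent DT on every sample in time $2^{(\log (n|S|))^{O(1)}}$. It contains all such polynomial-time algorithms. We write $QP=DTIME[2^{(\log N)^{O(1)}}]$.

## 3. Hard samples, short lists

We start from a 3CNF formula $\varphi$ without repeated clauses. After padding, it has $N=2^m$ variables $z_i$, indexed by $i\in\{0,1\}^m$, with $m\ge4$. We include the clause $z_i\vee\neg z_i$ for each $i$. The construction depends on an integer $r$ with $m\le r\le N$. Put
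$$L=2^r,\qquad \Delta=\lceil 2r/m\rceil+4,\qquad G=4Nr,$$
and let $p$ be a prime in $[N^6,2N^6]$. These choices give
$$\Delta\le N,\qquad 2m\Delta+1\le 14N+1<N^2,\qquad N^\Delta\ge L^2N^4. \tag{1}$$

We work in the polynomial ring $\mathbb F_p[T]$. Define
$$W=\{y\in\mathbb F_p[T]:\deg y\le m\Delta\},\qquad \Lambda=\{(T-\xi)^\Delta:\xi\in\mathbb F_p\},$$
so that $|\Lambda|=p$. For $\lambda\in\Lambda$, let
$$\pi_\lambda(a,b,a',b')=(a+\lambda b,\ a'+\lambda b').$$

The next lemma says that these maps are nearly injective, on average, on every small set. Its core is the expansion theorem of Kalev and Ta-Shma [7] for multiplicity codes, which follows the work of Guruswami, Umans and Vadhan [5]. We include the argument in the form we need.

**Lemma 2.** *If $E\subseteq W^4$ and $|E|\le L^2$, then*
$$\sum_{\lambda\in\Lambda}|\pi_\lambda(E)|\ge(1-N^{-2})\,p\,|E|.$$

**Proof.** Assume $E\ne\emptyset$. To each $(a,b,a',b')\in E$ attach the polynomial $g=a+T^{m\Delta+1}a'$. It determines $(a,a')$, and its degree is less than $N^2$ by (1). For $\Psi\in\mathbb F_p[Y_0,\dots,Y_{\Delta-1}]$, write
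$$\Psi[g]=\Psi(g,g^{(1)},\dots,g^{(\Delta-1)}),$$
where $g^{(d)}$ is the $d$th derivative of $g$.

Consider the polynomials $\Psi$ of degree less than $N$ in each variable. They form a space of dimension $N^\Delta$. For each of them, $\Psi[g]$ has degree at most $(N^2-1)^2$, hence fewer than $N^4$ coefficients. Requiring $\Psi[g]=0$ for all attached $g$ imposes fewer than $L^2N^4$ homogeneous linear conditions. By (1), there is a nonzero solution $\Psi_0$. It is not constant.

As long as $\Psi_k$ is not constant, let $Y_{d_k}$ be the last variable on which it depends, and put $\Psi_{k+1}=\partial\Psi_k/\partial Y_{d_k}$. All degrees are below $p$, so this sequence ends with a nonzero constant. Let $k(g)$ be the least $k$ with $\Psi_{k+1}[g]\neq0$. Then $\Psi_k[g]=0$ for all $k\le k(g)$.

Call $\xi\in\mathbb F_p$ *good* for $g$ if it is not a root of $\Psi_{k(g)+1}[g]$. Fewer than $N^4\le p/N^2$ points fail to be good for $g$.

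We claim that if $\xi$ is good for both $g$ and $\tilde g$, and $g\equiv\tilde g \pmod{(T-\xi)^\Delta}$, then $g=\tilde g$. The congruence implies that $\Psi[g]$ and $\Psi[\tilde g]$ agree at $\xi$ for every $\Psi$. If $k(g)<k(\tilde g)$, this fails for $\Psi_{k(g)+1}$. By symmetry, $k(g)=k(\tilde g)$. Call this value $k$, and put $d=d_k$.

Suppose that $\tilde g-g$ is nonzero and vanishes at $\xi$ to order exactly $\nu$. Then $d<\Delta\le\nu<p$. So $(\tilde g-g)^{(d)}$ has order exactly $\nu-d\ge1$ at $\xi$, and all lower derivatives have larger order. Taylor expansion of $\Psi_k$ gives
$$0=\Psi_k[\tilde g]-\Psi_k[g]\equiv\Psi_{k+1}[g]\cdot(\tilde g-g)^{(d)}\pmod{(T-\xi)^{\nu-d+1}}.$$
The last product has order exactly $\nu-d$ at $\xi$. This contradiction proves the claim.

Now fix $\lambda=(T-\xi)^\Delta$, and take two tuples of $E$ that have the same image under $\pi_\lambda$ and for whose polynomials $\xi$ is good. Their polynomials are congruent modulo $\lambda$, hence equal. So the tuples have the same $(a,a')$, and then the same $(b,b')$ because $\lambda\ne0$. Thus $|\pi_\lambda(E)|$ is at least the number of tuples for which $\xi$ is good. Summing over $\xi$ proves the lemma. □

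We next build a system of *atoms* arranged in disjoint levels. Each atom above the lowest level has one or more *requirements*. A requirement is a possibly empty subset of the level immediately below. We use three notions.

- An atom above the lowest level is *supported* by a set $Y$ if each of its requirements meets $Y$. Atoms of the lowest level are never called supported.
- The *closure* $\mathrm{cl}(Y)$ is the least superset of $Y$ that contains every atom it supports.
- A set is *self-supporting* if it supports all of its own atoms above the lowest level.

Such a system is a monotone circuit. The approximation of small derivations in these circuits was studied by Alekhnovich et al. [2].

Our system has levels $U_0,U_1,\dots,U_{rG}$, with $U_0$ lowest, and $2m+1$ inner levels between any two consecutive ones. From top to bottom, *round* $t$ consists of
$$U_t,\ \Pi_0,\ \Gamma_1,\ \Pi_1,\ \dots,\ \Gamma_m,\ \Pi_m,\ U_{t-1}.$$
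Each round has its own copies of the inner levels. With $x\in\Lambda^m$, $i\in\{0,1\}^m$ and all other entries ranging over $W$, the atoms are
$$(x;y)\in U_t,\qquad (x,i;y,y')\in\Pi_j,\qquad (x,i;a,b,a',b')\in\Gamma_j.$$
The atoms of one level that agree before the semicolon form a *cell*. Let $x^{j\to\lambda}$ be $x$ with its $j$th coordinate replaced by $\lambda$. The requirements are as follows.

(i) An atom $(x;y)\in U_t$ has one requirement for each clause of $\varphi$. It consists of the atoms $(x,i;y,e)\in\Pi_0$, with $e\in\{0,1\}$, such that "$z_i=e$" is a literal of the clause.

(ii) For $1\le j\le m$, an atom $(x,i;y,y')\in\Pi_{j-1}$ has one requirement. It consists of the atoms $(x,i;a,b,a',b')\in\Gamma_j$ with $a+x_jb=y$ and $a'+i_jb'=y'$.

(iii) An atom $(x,i;a,b,a',b')\in\Gamma_j$ has one requirement for each $\lambda\in\Lambda$. It is the singleton $\{(x^{j\to\lambda},i;a+\lambda b,a'+\lambda b')\}\subseteq\Pi_j$ if both values lie in $W$, and is empty otherwise.

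(iv) An atom $(x,i;y,y')\in\Pi_m$ has one requirement. It is $\{(x;y)\}\subseteq U_{t-1}$ if $y=y'$, and is empty otherwise.

There are $N^{O(1)}$ levels, each with at most $Np^m$ cells, and $|W|=2^{O(mr)}$. The system therefore has $2^{O(m^2)}$ cells and $2^{O(mr)}$ atoms, with $N^{O(1)}$ requirements per atom.

An atom $(x;y)$ should be read as the assertion that the multilinear extension of an assignment takes the value $y$ at $x$. A round adjoins an assertion about one variable, and then merges the two assertions one coordinate at a time.

**Lemma 3.** *If $\varphi$ is satisfiable, there is a self-supporting set with exactly one atom in each cell.*

**Proof.** Let $P\in\mathbb F_p[X_1,\dots,X_m]$ be the multilinear polynomial whose value at $i\in\{0,1\}^m$ is the value of $z_i$ in a fixed satisfying assignment. Choose $(x;P(x))$ in each cell of $U_t$, and
$$\big(x,i;\ P(x),\ P(x_1,\dots,x_j,i_{j+1},\dots,i_m)\big)$$
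in each cell of $\Pi_j$. In the cell $(x,i)$ of $\Gamma_j$, choose the atom given by
$$a+bX=P(x_1,\dots,x_{j-1},X,x_{j+1},\dots,x_m),$$
$$a'+b'X=P(x_1,\dots,x_{j-1},X,i_{j+1},\dots,i_m).$$
All these entries have degree at most $m\Delta$ in $T$, so they lie in $W$.

The requirements (i) are met because each clause has a true literal. For (ii), substitute $X=x_j$ in the first identity and $X=i_j$ in the second. For (iii), substitute $X=\lambda$ in both. For (iv), both values in the chosen atom of $\Pi_m$ equal $P(x)$. □

When $\varphi$ is unsatisfiable, each round consumes slightly more atoms than it supports, and Lemma 2 prevents this loss from being recovered. To state the cumulative effect, call $B_k=U_{kG}$, for $0\le k\le r$, the *borders*. The border $B_r$ is the highest level.

**Lemma 4.** *Suppose that $\varphi$ is unsatisfiable and $|Y|\le L^2$. For $1\le k\le r$, the number of atoms of $B_k$ supported by $\mathrm{cl}(Y)$ is at most the number of atoms of $Y$ strictly between $B_{k-1}$ and $B_k$.*

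**Proof.** For a level $V$, let $w(V)=|V\cap\mathrm{cl}(Y)|$, and let $w^+(V)$ count the atoms of $V$ supported by $\mathrm{cl}(Y)$. Then $w(V)\le w^+(V)+|V\cap Y|$. We first show that, in round $t$,
$$w^+(\Pi_m)\le N\,w(U_{t-1}),\qquad w^+(\Pi_{j-1})\le w(\Gamma_j), \tag{2}$$
$$w^+(U_t)\le \frac{w(\Pi_0)}{N+1}, \tag{3}$$
$$w^+(\Gamma_j)\le \frac{w(\Pi_j)}{1-N^{-2}}\qquad\text{whenever } w(\Pi_j)\le 2NL^2. \tag{4}$$

The inequalities (2) hold because an atom of $U_{t-1}$ lies in the requirements of $N$ atoms, and an atom of $\Gamma_j$ lies in the requirement of at most one.

For (3), let $(x;y)\in U_t$ be supported. The literals "$z_i=e$" such that the atom $(x,i;y,e)$ of $\Pi_0$ lies in $\mathrm{cl}(Y)$ meet every clause. Because of the clauses $z_i\vee\neg z_i$, they include at least one literal of each variable. If they included exactly one of each, they would form a satisfying assignment. So there are at least $N+1$ of them. Different atoms $(x;y)$ give disjoint sets of atoms of $\Pi_0$, which proves (3).

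For (4), fix a cell $(x,i)$ of $\Gamma_j$, and let $E\subseteq W^4$ be the set of tuples of its supported atoms. Let $w_{x,i}$ count the atoms of $\mathrm{cl}(Y)$ in the cell $(x,i)$ of $\Pi_j$. By (iii) and Lemma 2, every $E'\subseteq E$ with $|E'|\le L^2$ satisfies
$$(1-N^{-2})\,p\,|E'|\le\sum_{\lambda\in\Lambda}w_{x^{j\to\lambda},\,i}. \tag{5}$$
The right side is at most $2NL^2<(1-N^{-2})pL^2$. Hence $|E|<L^2$, and (5) holds for $E'=E$. Sum (5) over all cells of $\Gamma_j$. Each cell of $\Pi_j$ appears exactly $p$ times on the right, which gives (4).

Now put $D_t=w^+(U_t)$, so that $D_0=0$. Let $Y_t$ be the part of $Y$ lying in $U_{t-1}$ or in an inner level of round $t$. With $\theta=1-1/(2N)$, we prove by induction that
$$D_t\le\theta\,(D_{t-1}+|Y_t|). \tag{6}$$
The earlier instances of (6) give $D_{t-1}+|Y_t|\le|Y|\le L^2$. Also, $(1-N^{-2})^m\ge1-1/(4N)$, since $4m\le N$. Apply (2) and (4) to the inner levels from the bottom upwards. Each inner level $V$ in turn satisfies
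$$w(V)\le\frac{N\,(D_{t-1}+|Y_t|)}{(1-N^{-2})^{u}}\le\frac{N\,(D_{t-1}+|Y_t|)}{1-1/(4N)}\le 2NL^2,$$
where $u\le m$ is the number of applications of (4) so far. In particular, the condition in (4) holds each time it is needed. Inequality (6) now follows from (3), because
$$(N+1)\Big(1-\frac1{4N}\Big)\Big(1-\frac1{2N}\Big)\ge(N+1)\Big(1-\frac3{4N}\Big)\ge N.$$

Unrolling (6) gives
$$D_{kG}\le\sum_{t\le kG}\theta^{\,kG-t+1}|Y_t|.$$
The atoms of $Y$ at or below $B_{k-1}$ contribute at most $\theta^GL^2\le e^{-2r}4^r<1$ in total. Each atom strictly between $B_{k-1}$ and $B_k$ contributes at most 1. Since $D_{kG}$ is an integer, the lemma follows. □

We can now define the sample $S_\varphi$. It has two description variables $h_{v,0}$ and $h_{v,1}$ for each atom $v$. An example is obtained from each choice of

- a class $\chi\in\{0,1\}$;
- a set $A$ of at most $r$ atoms above the lowest level;
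- for each $v\in A$, a requirement $C_v$ of $v$ and a *mark* $\beta_v\in\{0,1\}$.

Put $F=B_r\cup A\cup\bigcup_{v\in A}C_v$, and give every $v\in F\setminus A$ the mark $\beta_v=\chi$. The example has class $\chi$, and its observation has $h_{v,e}=1$ exactly when $v\in F$ and $\beta_v=e$.

Thus the atoms of $F$ report the class, except that those of $A$ may report it wrongly. Since $|B_r|>2r$, the class is the majority mark on $B_r$, so no observation receives both classes. The sample has $2^{O(mr)}$ variables and can be listed in time $2^{O(mr^2)}$.

A *decision list* [17] will mean a DT whose internal nodes lie on one path.

**Lemma 5.** *If $\varphi$ is satisfiable, $S_\varphi$ is consistent with a decision list having $2^{O(m^2)}$ tests.*

**Proof.** Let $Z$ be the set given by Lemma 3. Go through its atoms $v$ from the lowest level to the highest. Test $h_{v,0}$ and $h_{v,1}$, and output $e$ as soon as some $h_{v,e}$ equals 1.

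Since $Z$ meets $B_r\subseteq F$, the list stops on every example, at a lowest atom $v$ of $Z\cap F$. If $v$ belonged to $A$, then $Z$ would meet $C_v\subseteq F$ one level lower. So $v\notin A$, and the output is $\chi$. □

**Lemma 6.** *If $\varphi$ is unsatisfiable, every DT consistent with $S_\varphi$ has at least $2^r$ leaves.*

**Proof.** Suppose that a consistent DT has fewer than $L=2^r$ leaves. Each of its paths then has fewer than $L$ tests. We describe a walk from the root which, as in the game of [15], is sometimes free to take either branch.

The walk maintains a set $Q$ of atoms and a set $A$ of marked atoms, both initially empty. Its *phase* is $k=r-1-|A|$, and it stops when $|A|=r$. At a test $h_{v,e}$, it applies the first rule that fits.

1. If $v\in A$, answer 1 if $\beta_v=e$, and 0 otherwise.
2. If $v$ lies at or below $B_k$, add $v$ to $Q$ and answer 0.
3. If $v\in\mathrm{cl}(Q\cup R)$ for some $R\subseteq B_k$ with $|R|\le L$, add the first such $R$, in a fixed order, to $Q$ and answer 0.
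4. Otherwise, add $v$ to $A$, choose $\beta_v$ freely, and answer as in rule 1.

Each test adds at most $L$ atoms to $Q$, so $|Q|\le L^2$. Only rule 2 adds atoms outside the borders, so $Q$ has fewer than $L$ such atoms. Moreover, $Q$ lies at or below $B_{r-1}$. Lemma 4 therefore shows that, throughout the walk,
$$\mathrm{cl}(Q)\text{ supports at most }L\text{ atoms of each border, and }\ \mathrm{cl}(Q)\cap B_r=\emptyset. \tag{7}$$

We claim that $A\cap\mathrm{cl}(Q)=\emptyset$ as long as $|A|<r$. Let $v$ have entered $A$ in phase $k\ge1$, and let $Q'$ be the value of $Q$ at that moment. The atom $v$ lies above $B_k$. Everything added to $Q$ since then lies at or below $B_{k-1}$, so $Q$ and $Q'$ agree on $B_k$ and on all higher levels.

Let $R$ be the set of atoms of $B_k$ supported by the current $\mathrm{cl}(Q)$. By (7), $|R|\le L$. We have $\mathrm{cl}(Q)\cap B_k\subseteq Q'\cup R$. Requirements refer only to the level immediately below, so induction on the levels gives $\mathrm{cl}(Q)\subseteq\mathrm{cl}(Q'\cup R)$ on $B_k$ and above. Rule 3 did not apply to $v$, so $v\notin\mathrm{cl}(Q'\cup R)$. This proves the claim.

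Suppose now that the walk reaches a leaf while $|A|<r$. Each $v\in A$ lies above the lowest level and outside $\mathrm{cl}(Q)$. It therefore has a requirement $C_v$ disjoint from $\mathrm{cl}(Q)$. With (7), this makes
$$F=B_r\cup A\cup\bigcup_{v\in A}C_v$$
disjoint from $\mathrm{cl}(Q)$. Every atom handled by rule 2 or 3 lies in $\mathrm{cl}(Q)$, hence outside $F$.

Consider the two examples given by $A$, these requirements, the marks chosen by the walk, and $\chi=0$ or $\chi=1$. Both agree with every answer of the walk. They reach the same leaf with different classes, which contradicts consistency.

So the walk applies rule 4 exactly $r$ times, whatever marks it chooses. At each application, the two marks lead to different children. The $2^r$ sequences of choices thus end at the roots of $2^r$ disjoint subtrees. The DT has at least $L$ leaves, a contradiction. □

It remains to amplify the gap. For samples $S$ and $S'$ on disjoint sets of variables, let $S\oplus S'$ consist of all concatenations of an observation of $S$ with one of $S'$, labeled by the sum of their classes modulo 2. This construction is standard [1,6], and we recall why it multiplies sizes.

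**Lemma 7.** $\ell(S\oplus S')=\ell(S)\,\ell(S')$.

**Proof.** For the upper bound, attach an optimal DT for $S'$ to each leaf of an optimal DT for $S$, complementing its labels where needed.

For the lower bound, use induction on the size of a DT consistent with $S\oplus S'$. If the DT is a leaf, both samples are pure and the product is 1. Otherwise, by symmetry, its root tests a variable of $S$ and splits $S$ into $S_0$ and $S_1$. If one part is empty, apply the induction hypothesis to the other subtree. If neither is empty, the DT has at least $(\ell(S_0)+\ell(S_1))\,\ell(S')\ge\ell(S)\,\ell(S')$ leaves. □

Let $S_{\varphi,r,J}$ be the $\oplus$-product of $J\ge1$ copies of $S_\varphi$.

**Lemma 8.** *The sample $S_{\varphi,r,J}$ has between $2^r$ and $J\,2^{O(mr)}$ variables, and can be constructed deterministically in time $2^{O(Jmr^2)}$. Moreover,*
$$\ell(S_{\varphi,r,J})\le2^{O(Jm^2)}\ \text{ if $\varphi$ is satisfiable},\qquad \ell(S_{\varphi,r,J})\ge2^{Jr}\ \text{ otherwise}.$$
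*All implied constants are absolute.*

**Proof.** The bounds on the variables and the time follow from those for $S_\varphi$ and from $|W|\ge2^r$. The bounds on $\ell$ follow from Lemmas 5, 6 and 7. □

## 4. Main results

The following theorem replaces the bound $O(1/c^*)$ of [14, Theorem 3].

**Theorem 9.** *Assume $NP\not\subseteq QP$. For every $0<\varepsilon<1$ and every $\mathbf A\in\mathcal Q$, there are infinitely many samples on which the output $f$ of $\mathbf A$ has at least $s^{(\log s)^{1-\varepsilon}}$ internal nodes and satisfies, for every permissible $I$,*
$$\max\{\rho^*_f(I),\ \bar\rho_f(I)\}\ \le\ s^{-(\log s)^{1-\varepsilon}}\ \le\ (c^*)^{-(\log c^*)^{1-\varepsilon}}.$$

**Proof.** Fix an integer $a$ with $\varepsilon(a+1)>3$. Take $r=m^a$ and $J=m^{a-1}$. Then $m\le r\le N$ for all large $m$. By Lemma 8, the sample $S=S_{\varphi,r,J}$ can be built in time $2^{O(m^{3a})}$. Building it and running $\mathbf A$ on it take time quasi-polynomial in $N$.

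Consider the procedure that accepts $\varphi$ when the output has fewer than $2^{Jr}=2^{m^{2a-1}}$ leaves. By Lemma 8, it never accepts an unsatisfiable formula. If it accepted all but finitely many satisfiable formulas, 3SAT would be in $QP$, and so would all of $NP$. Hence there are satisfiable formulas, with $m$ arbitrarily large, for which the output has
$$K\ge2^{m^{2a-1}}-1$$
internal nodes. They yield infinitely many samples, since $n\ge2^r$.

For these samples, Lemma 8 gives $\log|S|=O(m^{3a})$, and Lemma 1 then gives
$$\max\{\rho^*_f(I),\bar\rho_f(I)\}\le O(m^{3a})\,2^{-m^{2a-1}}. \tag{8}$$
Since $\varphi$ is satisfiable, both $\log n$ and $\log c^*$ are $O(m^{a+1})$. By the choice of $a$,
$$(\log s)^{2-\varepsilon}=O\big(m^{(a+1)(2-\varepsilon)}\big)=o(m^{2a-1}).$$
For large $m$, the right side of (8) is therefore at most $2^{-(\log s)^{2-\varepsilon}}=s^{-(\log s)^{1-\varepsilon}}$. The bound on $K$ follows from $\bar\rho_f(I)=1/K$, and the last inequality of the theorem from $c^*\le s$. □

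For the average rate and the size, the exponent $1-\varepsilon$ cannot be replaced by any constant greater than 1. This is a direct consequence of the work of Ehrenfeucht and Haussler.

**Theorem 10** (after [4])**.** *There is a polynomial-time algorithm which, on every sample, returns a consistent DT $f$ such that, for every permissible $I$,*
$$\bar\rho_f(I)\ge(n+1)^{-\log(c^*+1)}.$$

**Proof.** A leaf has rank 0. An internal node has the larger of the ranks of its children if they differ, and their common rank plus one otherwise. We use three facts from [4].

- A DT with $\ell$ leaves has rank at most $\log\ell$.
- A DT of rank at most $k$ that repeats no variable on a path has at most $\sum_{j\le k}\binom nj\le(n+1)^k$ leaves.
- In time $O(|S|(n+1)^{2k})$, one can find such a DT consistent with $S$, or determine that no consistent DT has rank at most $k$.

Run this search for $k=1,2,\dots$ while $(n+1)^k\le|S|$, and return the first tree found. If none is found, split impure leaves on nonconstant variables until all leaves are pure. This produces at most $|S|$ leaves. The total time is polynomial.

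Let $k^*=\lfloor\log(c^*+1)\rfloor$. A successful search stops at some $k\le k^*$. If all searches fail, then $|S|<(n+1)^{k^*}$. In both cases the output has at most $(n+1)^{k^*}$ leaves, and Lemma 1 concludes the proof. □

## 5. Extension of the results

Other choices of $r$ and $J$ in Lemma 8 give two further statements. The first concerns samples that are consistent with a very short decision list. Rivest's algorithm [17] returns a consistent list with at most $n$ tests on such samples. Allowing arbitrary trees and quasi-polynomial time does not bring the size below $2^{(\log n)^{1-\varepsilon}}$.

**Theorem 11.** *Assume $NP\not\subseteq QP$. For every $0<\varepsilon<1/2$ and every $\mathbf A\in\mathcal Q$, there are infinitely many samples that are consistent with a decision list of at most $2^{(\log n)^\varepsilon}$ tests, and on which $\mathbf A$ returns a DT with at least $2^{(\log n)^{1-\varepsilon}}$ internal nodes.*

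**Proof.** Take $J=1$ and $r=m^a$, for an integer $a>2/\varepsilon$. As in the proof of Theorem 9, there are satisfiable formulas with $m$ arbitrarily large for which the output has at least $2^{m^a}$ leaves. Lemma 5 gives a consistent list with $2^{O(m^2)}$ tests. By Lemma 8, $m^a\le\log n=O(m^{a+1})$. Hence $m^2=o((\log n)^\varepsilon)$ and $(\log n)^{1-\varepsilon}=o(m^a)$. □

In particular, if a guarantee is to depend on $c^*$ alone, no algorithm in $\mathcal Q$ ensures an average rate of $2^{-(\log c^*)^C}$, for any constant $C$.

The second statement narrows the distance between Theorems 9 and 10 to a power of $\log\log s$ in the exponent. Its hypothesis is implied by the Satisfiability Hypothesis of Stearns and Hunt [18], and is unaffected by the algorithms discussed in [13].

**Theorem 12.** *Assume that, for some $0<\delta<1$, 3SAT on $N$ variables has no deterministic algorithm running in time $2^{O(N^\delta)}$. For every $\mathbf A\in\mathcal Q$, there are a constant $\alpha>0$ and infinitely many samples on which the output $f$ satisfies, for every permissible $I$,*
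$$\max\{\rho^*_f(I),\ \bar\rho_f(I)\}\le s^{-\alpha\log s/(\log\log s)^3}.$$

**Proof.** Let $\mathbf A$ run in time $2^{O((\log(n|S|))^\kappa)}$, with $\kappa\ge1$. Fix a rational $0<\gamma\le\delta/(4\kappa)$, and take $r=2^{\lfloor\gamma m\rfloor}$ and $J=\lceil r/m\rceil$. For large $m$ we have $m\le r\le N$ and $\log(n|S|)=O(r^3)$. Building the sample and running $\mathbf A$ take time $2^{O(r^{3\kappa})}\le2^{O(N^\delta)}$.

As before, there must be satisfiable formulas with $m$ arbitrarily large for which the output has at least $2^{Jr}\ge2^{r^2/m}$ leaves. By Lemma 1, both rates are then at most $2^{-r^2/(2m)}$ for large $m$.

Lemma 8 gives $r\le\log s\le Cmr$ for an absolute constant $C$. The function $u\mapsto u^2/(\log u)^3$ is eventually increasing, and $\log(Cmr)=\Theta(m)$. Hence
$$\frac{(\log s)^2}{(\log\log s)^3}=O\Big(\frac{r^2}{m}\Big),$$
and a sufficiently small $\alpha$ gives the claim. □

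Theorems 9, 11 and 12 extend to randomized algorithms under the randomized forms of their hypotheses. The conclusions then hold with probability at least $1/2$ on each hard sample. The proofs are unchanged, because the decision procedure never accepts an unsatisfiable formula.

## 6. Discussion and conclusion

Assuming $NP\not\subseteq QP$, the best average rate at which an efficient algorithm can guarantee to remove an index criterion lies between $s^{-O(\log s)}$ and $s^{-(\log s)^{1-\varepsilon}}$, for every $\varepsilon>0$. This holds whether "efficient" means polynomial or quasi-polynomial time, and for every permissible index. The rate $1/c^*$ found in [14] thus reflects the special structure of the "Set Cover" samples. For algorithms that must fit their sample, Theorem 9 also answers the question of Ehrenfeucht and Haussler negatively, under the same hypothesis: quasi-polynomial time does not suffice to reduce the size of their trees substantially.

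The results have three limits. The reduction takes quasi-polynomial time, so it gives nothing under $P\neq NP$ alone, or under the exact hypothesis of [14]. Lemma 6 shows only that a small tree misclassifies some example, so it does not imply a lower bound for learning with constant error. Finally, that lemma uses the fact that the branches of a tree never merge, and we leave open whether a similar gap holds for branching programs.
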